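# A Short Proof of the Thinning Theorem for Estimating the Parameters of Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the theorem of Li and Ke on estimating a decouplable intensity from thinned data. Under two scaling conditions, a linear transform of a consistent thinned M-estimator drives the conditional mean of the full-data gradient to zero. We prove this in two steps. The tower property shows that the transform maps true parameters to true parameters, and one application of Markov's inequality handles the gradient. The statement makes three conventions explicit: the gradient is averaged over realizations, it is continuous and dominated near the true parameter, and one matrix acts by its transpose. Poisson examples show that none of the three can simply be omitted. We also show that identifiability is not needed.

## 1 Introduction

Fitting a point process to long event sequences is expensive. Li and Ke [1] proposed to keep each event independently with probability $p$, fit the model to what remains, and correct the fitted parameter by a linear map. Their main result on this procedure is Theorem 4.3 of [1], which is the subject of this paper.

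The only earlier proof we know is the one in the supplement of [1]. It computes the conditional mean of the gradient given the retained events. A state-estimation formula is used to replace the original process by the thinned one. The conditional mean of a product is then split into a product of conditional means, and a limit is taken under a stochastic integral. The splitting is not justified for history-dependent intensities, because both factors depend on the dropped events.

Our observation is that this conditional mean never has to be computed. The corrected estimator converges to the true parameter, so the full-data gradient is small *before* conditioning. Conditioning cannot increase an $L^1$ norm.

The contributions are as follows.

- We prove the theorem for general M-estimators and decouplable intensities, under the consistency assumption of [1] and the three conventions named in the abstract. The proof uses elementary conditioning and the law of large numbers, and no result of [1].
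- We show separately that the conclusion persists when the true parameter is not unique.
- We give examples showing why the conventions are needed, and that the two gradient theorems of [1] fail as printed.

## 2 Point Processes

Let $N$ be a simple point process on $(0,T]$ with arrival times $t_1<t_2<\cdots$ and $\mathbb EN(T)<\infty$. Write $N(s,t]=N(t)-N(s)$, and let $\mathcal H_t=\sigma(N(s):s\le t)$ be the internal history.

**Definition 2.1** (Stochastic intensity). *An $\mathcal H$-predictable process $\lambda\ge0$ is the $\mathcal H$-intensity of $N$ if*

$$\mathbb E\big[Z\,N(s,t]\big]=\mathbb E\Big[Z\int_s^t\lambda(u)\,du\Big]\tag{1}$$

*for all $s<t$ and all bounded $\mathcal H_s$-measurable $Z\ge0$.*

By the monotone class theorem, this is equivalent to the definition in [1], namely $\mathbb E\int C\,dN=\mathbb E\int C\lambda\,dt$ for all predictable $C\ge0$. An intensity is thus a density on the predictable $\sigma$-algebra. It is unique up to $dt\times\mathbb P$-null sets, which we ignore. Given a model $\lambda(t;\theta)$, $\theta\in\mathbb R^d$, we call $\theta$ a *true parameter* if $\lambda(\cdot\,;\theta)$ is the intensity.

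**M-estimator.** The gradient is

$$\nabla R(\theta)=\int_0^T H(t;\theta)\big[dN(t)-\lambda(t;\theta)\,dt\big].$$

The weight $H$ is predictable and jointly measurable in $\theta$, with $\mathbb E\int_0^T|H|\lambda\,dt<\infty$ at true parameters. Up to sign, $H=\nabla\lambda$ gives least squares (LSE) and $H=\nabla\log\lambda$ gives maximum likelihood. By the definition of intensity,

$$\mathbb E\nabla R(\theta)=0\quad\text{at every true parameter }\theta.\tag{2}$$

For independent realizations $\omega_1,\dots,\omega_n$, the empirical gradient is $\nabla\bar R_n(\theta)=n^{-1}\sum_{i=1}^n\nabla R(\theta;\omega_i)$. An M-estimator is a root of it.

## 3 Thinned Point Processes

Fix $0<p\le1$ and put $q=1-p$. Let $B_1,B_2,\dots$ be independent Bernoulli($p$) marks, independent of $N$. The *$p$-thinned process* is $N_p(t)=\sum_{i\le N(t)}B_i$.

**The thinned history.** Put $\mathcal G_t=\sigma(N_p(s):s\le t)$. The $\mathcal G$-intensity of $N_p$ is defined as in (1). For a process $X$, the notation $\mathbb E[X(t)|\mathcal G]$ of [1] may be read as conditioning on $\mathcal G_{t-}$, on $\mathcal G_t$ or on $\mathcal G_T$. Our proofs hold for each reading. We write $\mathcal G^n$ for the $\sigma$-algebra generated by the $n$ independently thinned realizations.

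The theorem needs just one fact about thinning.

**Lemma 3.1** (Counting retained points). *Let $\lambda$ be the $\mathcal H$-intensity of $N$. For $s<t$ and bounded $\mathcal G_s$-measurable $Z\ge0$,*

$$\mathbb E\big[Z\,N_p(s,t]\big]=p\,\mathbb E\Big[Z\int_s^t\lambda(u)\,du\Big].$$

Proofs are collected in the supplementary material below.

## 4 Thinning for Parameter Estimation

**Definition 4.1** (Decouplable intensity [1]). *A model is decouplable if $\lambda(t;\theta)=g(t;\theta)^{\mathsf T}m(t)$, where $g$ is deterministic and continuous in $\theta$, and $m$ is $\mathcal H$-predictable and free of $\theta$. It is linear if $g(t;\theta)=\theta$.*

The model fitted to the thinned data is $\lambda_p(t;\theta)=g(t;\theta)^{\mathsf T}m_p(t)$, with $m_p$ a $\mathcal G$-predictable process. We keep the following notation of [1].

- $\theta^*_{\mathcal H}$ is the true parameter of the model for $N$.
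- $\theta^*_{\mathcal G}$ is the true parameter of the model for $N_p$. It is taken to be unique until Proposition 4.3.
- $\hat\theta_{\mathcal G}$ is the $\mathcal G^n$-measurable M-estimator of the thinned model.

There are two standing assumptions.

**(S1)** $\hat\theta_{\mathcal G}\xrightarrow{P}\theta^*_{\mathcal G}$ as $n\to\infty$.

**(S2)** On some ball around $\theta^*_{\mathcal H}$, the function $\nabla R$ is almost surely continuous and is bounded in norm by an integrable random variable.

Li and Ke state (S1) before their theorem, citing the general theory of M-estimators, and use it in their proof. They do not list regularity conditions. Their passage to the limit requires one, and (S2) is the usual choice.

**Theorem 4.2** (Thinning for parameter estimation; Theorem 4.3 of [1]). *Let $N$ have a decouplable intensity, and assume (S1) and (S2). Suppose that $m(t)$ is integrable and that invertible matrices $\mathcal A,\mathcal B$ satisfy, for all $t$ and $\theta$,*

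$$\mathcal B\,\mathbb E[m(t)|\mathcal G]=m_p(t),\qquad p\,g(t;\theta)^{\mathsf T}\mathcal B^{-1}=g(t;\mathcal A\theta)^{\mathsf T}.\tag{3}$$

*Then $\tilde\theta_{\mathcal H}=\mathcal A^{-1}\hat\theta_{\mathcal G}$ converges in probability to $\theta^*_{\mathcal H}$, and*

$$\mathbb E\big[\nabla\bar R_n(\tilde\theta_{\mathcal H})\,\big|\,\mathcal G^n\big]\xrightarrow{P}0.\tag{4}$$

*The limit (4) also holds with $\nabla\bar R_n$ replaced by the gradient $\nabla R$ of a fresh, independent realization. If the model is linear, then $\mathcal A=p(\mathcal B^{-1})^{\mathsf T}$.*

The second condition in (3) is printed in [1] as $p\mathcal B^{-1}g(t;\theta)=g(t;\mathcal A\theta)$, but the computation there uses the form (3). The two agree for symmetric $\mathcal B$, in particular for the diagonal matrices used in [1]. The linear case then reads $\mathcal A=p\mathcal B^{-1}$.

**Example** (Linear least squares). Take a linear model satisfying (3), with $\mathbb E\int_0^T|m|^2dt<\infty$ and $\Gamma=\mathbb E\int_0^T m_pm_p^{\mathsf T}dt$ invertible. Both standing assumptions then hold for LSE. The gradient is affine in $\theta$ with integrable coefficients, which gives (S2). The law of large numbers gives (S1):

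$$\hat\theta_{\mathcal G}\longrightarrow\Gamma^{-1}\,\mathbb E\int_0^T m_p\,dN_p=\theta^*_{\mathcal G}.$$

**Remark** (Consistency in general). The classical covering argument gives (S1) in other models. Suppose $\hat\theta_{\mathcal G}$ lies in a compact set $K$ on which the thinned gradient is continuous and integrably dominated, and has mean zero only at $\theta^*_{\mathcal G}$. Around any other point of $K$, choose a ball on which the expected oscillation of that gradient is less than the norm of its mean at the centre. By the law of large numbers, this ball contains no empirical root with probability tending to one. Finitely many such balls cover $K$ outside any open neighbourhood of $\theta^*_{\mathcal G}$.

**Remark** (Why the conventions are needed). Let $p<1$ and let $N$ be a unit-rate Poisson process on $(0,1]$. The dropped points form a Poisson process of rate $q$, independent of $N_p$. Take $g=\theta$, $m=m_p=1$, $\mathcal B=1$, $\mathcal A=p$, and a weight $H=h(\theta)>0$. Then $\hat\theta_{\mathcal G}=p\tilde\theta_{\mathcal H}$ is the mean retained count, and

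$$\mathbb E\big[\nabla\bar R_n(\tilde\theta_{\mathcal H})\,\big|\,\mathcal G^n\big]=q\,h(\tilde\theta_{\mathcal H})\,(1-\tilde\theta_{\mathcal H}).\tag{5}$$

1. *Averaging.* For $h=1$, omitting the factor $1/n$ makes (5) of order $\sqrt n$. Using a single training realization instead gives the nonzero limit $N_p(1)-p$.
2. *Regularity.* Take $h(\theta)=|1-\theta|^{-1}$ for $\theta\ne1$, and $h(1)=1$. Every hypothesis except (S2) holds, yet (5) has modulus $q$ with probability tending to one.
3. *The transpose.* For the same process, use LSE in the linear model with $m=(1,t)^{\mathsf T}$, $\mathcal B=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ and $m_p=\mathcal Bm$. Here $\theta^*_{\mathcal G}=(p,0)^{\mathsf T}$. The untransposed choice $\mathcal A=p\mathcal B^{-1}$ gives $\tilde\theta_{\mathcal H}\to(1,1)^{\mathsf T}$, and the left side of (4) tends to $-(1/2,1/3)^{\mathsf T}$.

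The next result is needed only for models with several true parameters.

**Proposition 4.3** (Identifiability is unnecessary). *Assume (3) and that the model for $N$ has a true parameter. If $\theta^*_{\mathcal G}$ is any true parameter for $N_p$, then $\mathcal A^{-1}\theta^*_{\mathcal G}$ is a true parameter for $N$. Hence Theorem 4.2 holds without uniqueness, with $\theta^*_{\mathcal H}=\mathcal A^{-1}\theta^*_{\mathcal G}$ in (S2) and in the conclusion.*

**Remark** (Hawkes processes). Condition (3) is a real restriction. The Hawkes example in [1] takes $m(t)=\sum_{t_i<t}\phi(t-t_i)$, lets $m_p(t)$ be the same sum over retained points, and uses $\mathbb E[m(t)|\mathcal G]=m_p(t)/p$. This identity fails for $p<1$ when the baseline and the kernel are positive. If no point is retained, its right side is zero and its left side is positive. We therefore make no claim for that example.

## 5 Thinning for Gradient Estimation

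The other two theorems of [1] concern the thinned gradient

$$\nabla R_p(\theta)=\frac1p\int_0^T H_p(t;\theta)\big[dN_p(t)-\lambda_p(t;\theta)\,dt\big]$$

and its rescaling, which for LSE is $\nabla\tilde R(\theta)=p^{-1}\mathcal A^{-1}\nabla R_p(\mathcal A\theta)$. They play no part in Theorem 4.2, and neither holds as printed.

**Example** (Poisson gradients). In the scalar Poisson model above, with $H=H_p=1$,

$$\mathbb E[\nabla R(\theta)|\mathcal G_T]=N_p(1)-p\theta+q(1-\theta),\qquad \nabla\tilde R(\theta)=p^{-3}\big(N_p(1)-p\theta\big).$$

Theorem 5.1 of [1] asserts that the first quantity is at most the second, with equality for deterministic intensities. At $\theta=1$, on the event $N_p(1)=0$, they equal $-p$ and $-p^{-2}$, so the inequality fails. For $\theta\neq1$, no change of the constant factor restores equality.

Theorem 5.2 of [1] asserts that $\nabla\tilde R$ has no more variance than the sub-interval gradient. For $p=1/2$, the latter is $2N(I)-\theta$, where $I$ is a randomly chosen half of $(0,1]$. Its variance is $2$, whereas that of $\nabla\tilde R$ is $32$.

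## 6 Related Work

**Thinning for learning.** Decouplable intensities, the estimator $\tilde\theta_{\mathcal H}$ and the theorem are due to Li and Ke [1]. Karr [2] studied inference from thinned realizations earlier. Thinning is used for cross-validation by Cronie, Moradi and Biscio [3] and by Martinez Herrera and Cheysson [4]. The latter use spectral methods and note that the conditional intensity of a thinned Hawkes process is intractable.

**Change of history.** Lemma 3.1 is an integrated form of Lemma 3.2 of [1]. It is an instance of the classical innovation theorem, according to which passing to a smaller history replaces an intensity by its conditional mean [5, 6]. We prove the case we need by averaging over the marks.

**Plug-in limits.** The oscillation bound in our second step is the standard way to control an average at a consistent estimator; see Newey and McFadden [7, Lemma 4.3]. The covering argument for consistency goes back to Wald [8].

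**Inverting a thinning.** Proposition 4.3 adapts two classical facts to signed measures: thinning is injective on laws, and void probabilities determine a simple point process [9]. None of these tools is new. Our contribution is to use them in place of the computation in [1].

## 7 Conclusion & Discussion

Under (S1) and (S2), the thinning theorem follows from the single identity $\lambda_p(t;\mathcal A\theta)=p\,\mathbb E[\lambda(t;\theta)|\mathcal G]$. Decouplability and (3) serve only to produce this identity. The same proof therefore covers the Poisson case in Lemma 4.1 of [1], where the identity is the hypothesis. In applications to history-dependent models, the remaining difficulty is to find a computable thinned model that satisfies it.

## Supplementary Material

**Lemma 3.1** (Counting retained points).

*Proof.* The variable $Z$ is a function of the path of $N$ up to $s$ and the marks $B_1,\dots,B_{N(s)}$. Averaging over these marks shows that $Z'=\mathbb E[Z|\mathcal H_T]$ is $\mathcal H_s$-measurable. Given $\mathcal H_T$, the count $N_p(s,t]$ uses only later marks, so it is independent of $Z$ and has mean $pN(s,t]$. By (1),

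$$\mathbb E\big[ZN_p(s,t]\big]=p\,\mathbb E\big[Z'N(s,t]\big]=p\,\mathbb E\Big[Z'\int_s^t\lambda\,du\Big]=p\,\mathbb E\Big[Z\int_s^t\lambda\,du\Big].\qquad\square$$

**Theorem 4.2** (Thinning for parameter estimation).

*Proof.* Write $\theta^*=\theta^*_{\mathcal H}$ and $\tilde\theta=\tilde\theta_{\mathcal H}$.

*Step 1: the estimator converges to $\theta^*$.* Multiplying the two equations in (3) gives

$$\lambda_p(u;\mathcal A\theta)=p\,\mathbb E[\lambda(u;\theta)|\mathcal G].\tag{6}$$

For $Z$ as in Lemma 3.1, Tonelli's theorem and the tower property give

$$\mathbb E\big[ZN_p(s,t]\big]=p\,\mathbb E\Big[Z\int_s^t\lambda(u;\theta^*)\,du\Big]=\mathbb E\Big[Z\int_s^t\lambda_p(u;\mathcal A\theta^*)\,du\Big].$$

So $\mathcal A\theta^*$ is a true parameter for $N_p$. It therefore equals $\theta^*_{\mathcal G}$, and (S1) gives $\tilde\theta\xrightarrow{P}\theta^*$.

*Step 2: the gradient is small.* For small $\delta>0$, put

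$$w_\delta=\sup_{|\theta-\theta^*|\le\delta}|\nabla R(\theta)-\nabla R(\theta^*)|.$$

By (S2) and dominated convergence, $\mathbb Ew_\delta\to0$ as $\delta\to0$. On the event $D=\{|\tilde\theta-\theta^*|\le\delta\}$,

$$|\nabla\bar R_n(\tilde\theta)|\le|\nabla\bar R_n(\theta^*)|+\frac1n\sum_{i=1}^nw_\delta(\omega_i).$$

Since $D\in\mathcal G^n$, the conditional mean in (4) exists on $D$. Wherever it does not exist, it may be given any value. Conditioning this bound and applying Markov's inequality gives, for every $\varepsilon>0$,

$$\mathbb P\Big(\big|\mathbb E[\nabla\bar R_n(\tilde\theta)|\mathcal G^n]\big|>\varepsilon\Big)\le\mathbb P(D^c)+\frac{\mathbb E|\nabla\bar R_n(\theta^*)|+\mathbb Ew_\delta}{\varepsilon}.$$

As $n\to\infty$, we have $\mathbb P(D^c)\to0$ by Step 1, and $\mathbb E|\nabla\bar R_n(\theta^*)|\to0$ by (2) and the $L^1$ law of large numbers. Letting $\delta\to0$ proves (4).

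For a fresh realization, independence and (2) give $|\mathbb E[\nabla R(\tilde\theta)|\mathcal G^n]|\le\mathbb Ew_\delta$ on $D$, and the same limit follows. Finally, if $g(t;\theta)=\theta$, then (3) says that $p\mathcal B^{-1}=\mathcal A^{\mathsf T}$. $\square$

**Proposition 4.3** (Identifiability is unnecessary).

*Proof.* Let $\theta^*$ be a true parameter for $N$. The computation in Step 1 shows that $\mathcal A\theta^*$ is true for $N_p$. By uniqueness of the intensity, $\lambda_p(\cdot\,;\theta^*_{\mathcal G})=\lambda_p(\cdot\,;\mathcal A\theta^*)$ almost everywhere. By (6), for almost every $t$, the integrable $\mathcal H_{t-}$-measurable variable

$$X=\lambda(t;\mathcal A^{-1}\theta^*_{\mathcal G})-\lambda(t;\theta^*)$$

satisfies $\mathbb E[X|\mathcal G_{t-}]=0$. Fix such a $t$. For Borel $S\subset(0,t)$ and $0<z<1$, averaging over the marks gives

$$0=\mathbb E\big[Xz^{N_p(S)}\big]=\sum_{k\ge0}\mathbb E\big[X\mathbf 1_{\{N(S)=k\}}\big](q+pz)^k.$$

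This power series in $q+pz$ has absolutely summable coefficients and vanishes on $(q,1)$. All its coefficients are therefore zero. In particular, $\mathbb E[X\mathbf 1_{\{N(S)=0\}}]=0$.

The events $\{N(S)=0\}$ include the whole space and are closed under intersection. They generate $\mathcal H_{t-}$: as $N$ is simple, $N(s)$ is the limit of the number of occupied cells in the dyadic partitions of $(0,s]$. The $\pi$–$\lambda$ theorem now gives $X=0$ almost surely.

Thus $\mathcal A^{-1}\theta^*_{\mathcal G}$ is a true parameter for $N$. By (S1) it is the limit in probability of $\tilde\theta_{\mathcal H}$, so Step 2 applies at this parameter. $\square$
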